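# The minimax bias-variance tradeoff of discounting in offline Input-Driven MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline RL, Input-Driven MDP, Bias-variance tradeoff, Discount factor, Minimax rates

## Summary

How far ahead should an offline agent plan when its inputs are too rich to model, and how should that horizon vary with the input? We answer both questions for Input-Driven Markov Decision Processes (IDMDPs) with known state dynamics. The agent holds logged inputs and a list of candidate value functions, one of which is approximately correct at the planning discount. We determine the smallest worst-case planning loss that any learner can achieve, up to universal constants, and we minimize it over constant and input-dependent discounts.

## Contribution(s)

1. We determine the minimax planning loss at every constant discount $\gamma\ge1/2$, with no logarithmic gap (Theorem 1). This gives the optimal planning horizon (Corollary 1).
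   **Context:** Lefebvre & Durand (2025a) give an upper bound that needs an accurate input model. For general MDPs, one correct candidate is not enough (Foster et al., 2022) without further conditions such as strong coverage (Xie & Jiang, 2021). We assume no coverage coefficient, Bellman completeness or mixing.
2. We determine the large-sample minimax planning loss of every input-dependent discount with values at least $1/2$ (Theorem 2).
   **Context:** Wei & Guo (2011) study this criterion for a known model. We know of no earlier matching bounds for learning with it.
3. We obtain an input-dependent discount that is optimal up to a constant factor from a convex program, and show that it is regular across inputs (Theorem 3).
   **Context:** Lefebvre & Durand (2025a) derive regularity from an assumption of strong convexity. Here convexity is proved.

## Abstract

We study offline IDMDPs whose input chain is arbitrary and unknown. Suppose that one of $m$ candidates is within $\eta$ of the optimal relative action values at discount $\gamma$, and that these values have range $b\le1/(1-\gamma)$. From $n$ logged transitions, the minimax per-step planning loss at evaluation discount $\gamma_e$ has order
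$$\min\Big\{1,\ (\gamma_e-\gamma)b+\frac{\eta+\sqrt{b\log(m)/n}}{1-\gamma}\Big\}.$$
Both sides of the bias-variance tradeoff are therefore unavoidable. For input-dependent discounts, the variance becomes the error accumulated before the horizon ends. The optimal discount at an input then depends both on the error ahead of it and on the planning time behind it.

## 1 Introduction

Many industrial control problems combine a well-understood system with an external process, such as demand, prices or arrivals. Input-Driven MDPs (Mao et al., 2018) separate the two. Lefebvre & Durand (2025a) observe that the external inputs are the hard part to model, and propose to compensate by planning with a shorter horizon, possibly a different one at each input.

Their analysis leaves the optimal discount undetermined. It upper-bounds the loss of one planner, so it cannot tell whether the tradeoff is intrinsic. It also depends on the $\ell_1$ error of the input model, which need not be small when inputs are rich and rarely repeat. Finally, their regularity theorem assumes that the loss is strongly convex in the discount. For a fixed finite model, that loss takes finitely many values, so the assumption cannot hold.

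We require only that some candidate in a given list approximates the values that matter for decisions. The candidates may come from competing input models, simulators or training runs, and the learner does not know which one is good.

**Contributions** We show that this requirement suffices for offline learning in every IDMDP with known state dynamics. Because actions cannot move the inputs, two candidates can be compared at the state where they disagree most, without any distribution shift. We then prove matching lower bounds for all learners, and solve for the optimal discounts.

## 2 Problem setting: Offline IDMDPs without an input model

**Input-Driven MDP** The state, input and action spaces $\mathcal S,\mathcal Z,\mathcal A$ are finite but arbitrarily large. Write $x=(s,a)$. At input $z$, the pair $x$ earns $R(x,z)\in[0,R_{\max}]$. The next state is drawn from $P_s(\cdot|x,z)$ and, independently, the next input from $P_z(\cdot|z)$. As in Lefebvre & Durand (2025a), $R$ and $P_s$ are known. The kernel $P_z$ is unknown, and $\mu$ is an unknown stationary law of $P_z$.

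**Offline data** The learner sees $N$ independent traces $Z_0,\dots,Z_L$ with $Z_0\sim\mu$, for a total of $n=NL$ transitions. The case $L=1$ is the usual dataset of transitions. The learner returns a stationary, possibly randomized, policy.

**Planning loss** Policies are evaluated at a discount $\gamma_e<1$, for example the Blackwell discount factor. We average the per-input loss of Lefebvre & Durand (2025a) and normalize it per step:
$$\mathcal L(\pi)=(1-\gamma_e)\,\mathbb E_{z\sim\mu}\max_s\big[V^\star_{\gamma_e}(s,z)-V^\pi_{\gamma_e}(s,z)\big].$$

**Planning discount** A planning discount is a function $\gamma:\mathcal Z\to[1/2,\gamma_e]$. It gives the reward at time $t$ the weight $\Gamma_t=\gamma(Z_0)\cdots\gamma(Z_{t-1})$, with $\Gamma_0=1$ (Wei & Guo, 2011). Let $Q^\star_\gamma$ be the optimal action-value function for these weights. Adding a function of the input alone changes no decision, which motivates the following definition.

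**Definition 1** (Relative values)**.** *Let $q(x,z)=Q^\star_\gamma(x,z)-\min_{x'}Q^\star_\gamma(x',z)$.*

**Assumption 1** (Range)**.** *The learner knows a number $B$ such that $q\le B$.*

This limits what a change of state and action is worth at a common input. It places no condition on how the inputs mix. For constant $\gamma$, it always holds with $B=R_{\max}/(1-\gamma)$.

**Candidates** The learner holds a class $\mathcal F$ of at most $m\ge2$ functions of $(x,z)$. The error of $f\in\mathcal F$ at input $z$ is
$$e_f(z)=\max_x|f(x,z)-q(x,z)|.$$
We clip the candidates to the known range of $q$, which cannot increase their errors. We write $\operatorname{osc}f(z)=\max_xf(x,z)-\min_xf(x,z)$. The symbols $\asymp$, $\gtrsim$ and $O(\cdot)$ hide universal constants only.

## 3 Shallow planning in IDMDPs

We first reduce the planning loss to an error in relative values.

**Lemma 1** (Loss of a greedy policy)**.** *For any planning discount, a policy $\pi_f$ that is greedy for $f$ satisfies*
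$$\mathcal L(\pi_f)\le \|q\|_\infty\,\mathbb E_\mu[\gamma_e-\gamma(Z)]+\mathbb E_\mu\operatorname{osc}(f-q)(Z).$$

A good candidate thus gives a good policy (see Supp. Sec. 8). The difficulty is to recognize it from data.

**A tournament** The Bellman residual of $f$ on a logged transition $(z,z')$ can be computed at any $x$:
$$\delta_f(x,z,z')=f(x,z)-R(x,z)-\gamma(z)\sum_{s'}P_s(s'|x,z)\max_{a'}f(s',a',z').$$
Fix $\lambda\ge0$ and let $f^\pm=f\pm\lambda f^2$. For each ordered pair of candidates, fix $x_{fg}(z)\in\arg\max_x(f^+-g^-)(x,z)$ and define
$$Y_{fg}(z,z')=\delta_{f^+}(x_{fg}(z),z,z')-\delta_{f^-}(x_{gf}(z),z,z').$$
The subtraction cancels every term that depends on the inputs alone. The quadratic tilt will pay for the variance of the residual.

**Lemma 2** (Pathwise comparison)**.** *Let $\Omega_{fg}(z)=\max_x(f^+-g^-)(x,z)+\max_x(g^+-f^-)(x,z)$. Then $\Omega_{fg}\ge\operatorname{osc}(f-g)$, and for all $z,z'$,*
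$$Y_{fg}(z,z')+Y_{gf}(z,z')\ge\Omega_{fg}(z)-\gamma(z)\,\Omega_{fg}(z').$$

The right side involves no state or action. Since $Z$ and $Z'$ have the same law, two candidates that disagree cannot both have small average residuals.

For the rest of this section, $\gamma$ is constant, $R_{\max}=1$ and $B\ge1$. Let $H=1/(1-\gamma)$ and $b=\min\{B,H\}$, so that $q\in[0,b]$. Let $\widehat{\mathbb E}$ denote the average over the $n$ logged transitions. The tournament returns the greedy policy of
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\widehat{\mathbb E}\,Y_{fg},\qquad\text{with }\lambda=\min\Big\{\frac1{2b},\sqrt{\frac{\log m}{bn}}\Big\}.\tag{1}$$

**Theorem 1** (Minimax planning loss)**.** *Let $\mathfrak M(\gamma)$ be the infimum over learners of the supremum of $\mathbb E\mathcal L$ over all IDMDPs and classes that satisfy Assumption 1 and $\min_{f\in\mathcal F}\mathbb E_\mu e_f\le\eta$. For $1/2\le\gamma\le\gamma_e<1$ and $L\le H^2$,*
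$$\mathfrak M(\gamma)\asymp\min\Big\{1,\ \underbrace{(\gamma_e-\gamma)\,b}_{\text{bias}}+\underbrace{H\eta+H\sqrt{b\log(m)/n}}_{\text{variance}}\Big\}.$$
*Rule (1) attains this rate without knowing $\eta$. The lower bound holds for every $L$, with two actions.*

The proof is in Supp. Secs. 9 and 12. The rate does not depend on $|\mathcal S|$, $|\mathcal Z|$, $|\mathcal A|$ or any mixing time. The factor $H$ in the variance is the price of selection: Lemma 1 has no such factor, and two candidates already force it. Traces longer than the planning horizon do not remove it.

Taking $\gamma=\gamma_e$, $B=H$ and $\eta=0$ leaves realizability as the only assumption. An unnormalized loss $\epsilon$, at most a small multiple of $H$, then takes $n\asymp H^5\log(m)/\epsilon^2$ transitions. When $B$ is small, shallow planning does much better.

**Corollary 1** (Optimal planning horizon)**.** *Fix $B,\eta,m,n$ and $L=1$. Let $H_e=1/(1-\gamma_e)\ge2B$ and $\epsilon_0=\eta+\sqrt{B\log(m)/n}\le1/(4B)$. Up to a constant factor, $\mathfrak M$ is minimized at the horizon*
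$$H^\star=\min\big\{H_e,\sqrt{B/\epsilon_0}\big\},\qquad\text{where}\qquad\mathfrak M\asymp\min\big\{H_e\epsilon_0,\sqrt{B\epsilon_0}\big\}.$$

With a correct candidate and a long evaluation horizon, the optimal planning horizon is $(Bn/\log m)^{1/4}$ and the loss is $(B^3\log(m)/n)^{1/4}$. Both are uniform as $\gamma_e\to1$. Candidates built for the evaluation discount itself give a constant worst-case loss once $H_e\epsilon_0\ge1$.

## 4 Input-dependent planning

Candidates are usually more accurate at some inputs than at others. Let each input carry a known *regime* $c(z)$, and suppose that $C_t=c(Z_t)$ is a stationary Markov chain with kernel $K$ and positive stationary law $\nu$. The choice $c(z)=z$ on the support of $\mu$ is allowed. The discount $\gamma(c)$ and a known error profile $\eta(c)\in[0,B]$ now depend on the regime. In this section $R_{\max}=B$.

**Definition 2** (Accumulated error)**.** *Let $\tau\ge0$ be a random horizon with $\Pr(\tau\ge t\mid\text{inputs})=\Gamma_t$. Define*
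$$\mathcal V(\gamma)=\mathbb E\min\Big\{B,\sum_{t=0}^{\tau}\eta(C_t)\Big\},\qquad\Lambda(\gamma)=B\,\mathbb E[\gamma_e-\gamma(C_0)]+\mathcal V(\gamma).$$

We adapt the tournament as follows. On each trace, let $T$ be the first time $t$ at which $\sum_{i\le t}\eta(C_i)>B$, or $L$ if that comes sooner. In (1), set $\lambda=0$ and replace $\widehat{\mathbb E}\,Y_{fg}$ by the average over traces of
$$\sum_{t<T}\Gamma_t\,Y_{fg}(Z_t,Z_{t+1}).\tag{2}$$
This rule does not use $K$.

**Theorem 2** (Minimax loss of an input-dependent discount)**.** *Fix any regime chain, discount $\gamma(\cdot)$ and profile $\eta(\cdot)$, and let $\bar\gamma=\max_c\gamma(c)$. Let $\mathfrak M(\gamma)$ be the minimax value of $\mathbb E\mathcal L$ over all instances with this regime chain that satisfy Assumption 1 and have a candidate with $e_f(z)\le\eta(c(z))$ for all $z$. There is a universal $c_0>0$ such that, for all $N$ and $L$,*
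$$c_0\,\Lambda(\gamma)\le\mathfrak M(\gamma)\le22\,\Lambda(\gamma)+10B\bar\gamma^L+5B\sqrt{\frac{\log m}{N(1-\bar\gamma)}}.$$

The proof is in Supp. Secs. 10 and 12. The last two terms vanish as $N$ and $L$ grow. Hence $\Lambda$ is the minimax loss, up to constants, for each chain, profile and discount separately. It remains to minimize it.

**Theorem 3** (Optimal input-dependent discount factor)**.** *The function*
$$J(\gamma)=B\,\mathbb E\log\frac{\gamma_e}{\gamma(C_0)}+\sum_{t\ge0}\mathbb E[\Gamma_t\,\eta(C_t)]$$
*is convex in $\log\gamma$. Any minimizer $\gamma^\star$ among discounts with values in $[1/2,\gamma_e]$ satisfies $\Lambda(\gamma^\star)\le6\min_\gamma\Lambda(\gamma)$ and*
$$\gamma^\star(c)=\operatorname{clip}_{[1/2,\gamma_e]}\frac{B}{\operatorname{Age}(c)\operatorname{Err}(c)}.\tag{3}$$
*Here $B/0=\infty$, and the following quantities are computed under $\gamma^\star$:*
$$\operatorname{Age}(c)=\sum_{t\ge0}\mathbb E[\Gamma_t\mid C_t=c],\qquad\operatorname{Err}(c)=\sum_{t\ge1}\mathbb E\Big[\frac{\Gamma_t}{\Gamma_1}\eta(C_t)\Bigm|C_0=c\Big].$$
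*Suppose that the rows of $K$ at $c$ and $c'$ agree entrywise within a factor $e^{d_1}$, and those of the time-reversed kernel within a factor $e^{d_2}$. Then $|\log\gamma^\star(c)-\log\gamma^\star(c')|\le d_1+d_2$.*

The proof is in Supp. Sec. 13. $\operatorname{Age}(c)$ counts the decisions whose horizon reaches a visit to $c$, and $\operatorname{Err}(c)$ is the error they would meet beyond it. Equation (3) lowers the discount where the product of the two becomes comparable to $B$. It therefore involves the past of an input as well as its future.

If regimes never change, (3) gives the local horizon $1/(1-\gamma^\star(c))\asymp\min\{H_e,\sqrt{B/\eta(c)}\}$, with $H_e=1/(1-\gamma_e)$. The gain over a constant discount can be polynomial. Take $B=1$ and $\gamma_e\to1$, with $\eta=p$ on a regime of probability $p$ and $\eta=0$ elsewhere. Every constant horizon $H$ has $\Lambda\asymp1/H+p\min\{1,pH\}\ge p$, whereas $\Lambda(\gamma^\star)\asymp p^{3/2}$.

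## 5 The three-door IDMDP

All the lower bounds use one family of environments. The agent repeatedly bets on a hidden sign, and the data reveal almost nothing about how the bets turn out.

### 5.1 Inputs

The parameters are $d\ge1$, $b\ge1$ and $0\le\rho\le\frac1{10}\min\{\frac12,\sqrt{bd/n}\}$. The secret consists of signs $\theta\in\{\pm1\}^d$ and of $I=2(2n+1)^2$ pads $\varphi_1,\dots,\varphi_I$ in the group $\mathbb Z_3^L\times\{\pm1\}$, whose operation we write $\oplus$.

Each trace, and the deployment run, draws one uniform index $j\in\{1,\dots,d\}$. Independently of the regimes, it then draws the following for every $t\in\mathbb Z$, each with fresh randomness:

- a uniform *key* $k_t\in\mathbb Z_3$ and a uniform *label* $i_t\in\{1,\dots,I\}$;
- two uniform *coins* $y_t^{+1},y_t^{-1}\in\{\pm1\}$;
- a *signal* $\zeta_t\in\{-1,0,1\}$ with $\Pr(\zeta_t=\pm1)=(1\pm\theta_j\rho)/(2b)$;
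- a bijection $\xi_t:\mathbb Z_3\to\{-1,0,1\}$ (the *doors*), uniform subject to $\xi_t(k_{t-L-1})=\theta_j$.

With $h_t=(k_{t-L},\dots,k_{t-1},y^{\theta_j}_{t+1})$, the input is
$$Z_t=(C_t,\ j,\ k_t,\ i_t,\ y_t^{+1},\ y_t^{-1},\ \zeta_t,\ \xi_t,\ h_t\oplus\varphi_{i_t}).$$
Given the secret, $Z_t$ determines $h_t$, and $Z_{t+1}$ is a function of $Z_t$ and fresh randomness. The inputs thus form a stationary Markov chain.

### 5.2 States

A state consists of a *mode* and a *register* of $L$ keys. Every step drops the oldest key and appends the current one. The register is *correct* at time $t$ if it equals $(k_{t-L},\dots,k_{t-1})$. It becomes correct within $L$ steps from any start, and then stays correct.

In the mode *idle*, the action $a\in\{\pm1\}$ leads to the mode *ticket*$(a,k)$, where $k$ is the oldest key in the register. If the register was correct, the next input has $\xi(k)=\theta_j$.

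**Lemma 3** (The sign stays hidden)**.** *Draw the secret uniformly. For any learner and any fixed deployment time $t$, the action of its policy at $Z_t$, in idle mode with the correct register, differs from $\theta_j$ with probability at least $1/4$. This remains true conditionally on all regimes.*

We also need a small class to approximate $q$, so the value of a bet must not reveal whether its key is right. A *reserve* achieves this. It is a set of further modes, entered with a sign $a$, from which the only exit is to idle. We say that it has *worth* $v(c)\in[0,1]$ if, when idle has value zero, moving into it from any input of regime $c$ has optimal $\gamma$-discounted continuation value $a\theta_jv(c)$.

Given a reserve, we complete the *betting system* as follows:

- Idle pays $-\gamma(c)(Kv)(c)/3$.
- If $\xi(k)\ne0$, ticket$(a,k)$ pays $a\,\xi(k)v(c)/3$ and returns to idle.
- If $\xi(k)=0$, it pays nothing and moves into the reserve with sign $a$.

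**Lemma 4** (Betting)**.** *In the betting system, $Q^\star_\gamma(\mathrm{idle},a,z)=(a\theta_j-1)\gamma(c)(Kv)(c)/3$ for every register. For a uniform secret, every learner has $\mathbb E\mathcal L\ge\mathbb E[v(C_0)]/18$.*

The reserve can build up its worth slowly, over a whole planning horizon. An agent with a correct register never enters it, but stakes a comparable amount every two steps. Both lemmas are proved in Supp. Sec. 11.

## 6 Related Work

**Bias-variance tradeoff with shallow planning** Jiang et al. (2015; 2016), Hu et al. (2022) and Lefebvre & Durand (2025a;b) bound the loss of particular planners. The bias term in Lemma 1 follows the value-variation argument of Jiang et al. (2016). Lefebvre & Durand (2025a) choose one scalar discount per starting input, whereas our discount compounds along the inputs. They assume an accurate model and we assume an accurate candidate, so neither variance bound implies the other.

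**Learning with exogenous inputs** Existing guarantees depend on the size or dimension of the input space (Wan et al., 2024; Maran et al., 2026; Liang et al., 2026), assume independent inputs (Pla et al., 2026), or need approximate Bellman completeness for fitted iteration (Liu et al., 2023). Replaying policies on logged traces avoids these conditions (Liu et al., 2023; Sinclair et al., 2023), but needs traces that span the evaluation horizon from a given start. Cancelling input-only terms is the idea behind the baselines of Mao et al. (2018). Contraction under the law of an uncontrolled chain appears in optimal stopping (Tsitsiklis & Van Roy, 1999). Rincón-Zapatero (2019) uses norms that maximize over states and average over shocks to solve Bellman equations.

**Selecting value functions** Pairwise tests go back to Yatracos (1985). Xie & Jiang (2021) introduced a tournament for offline RL, and van der Laan et al. (2026) study tournaments for policy evaluation. The guarantee of Xie & Jiang depends on a coverage coefficient that can be as large as $|\mathcal S||\mathcal Z||\mathcal A|$ here. Our tilt adapts the total-variance argument of Azar et al. (2013) to test states that follow no policy. Hiding structure behind many random labels is the technique of Foster et al. (2022), also used by Xi & Xie (2026) and, for trajectory data, by Jia et al. (2024). Amortila et al. (2023) study the amplification of misspecification in policy evaluation.

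## 7 Conclusion

One approximately correct candidate suffices for offline learning in an IDMDP with known state dynamics. The resulting bias-variance tradeoff binds every learner. Its minimum gives a fourth-root law for the constant horizon and a convex program for input-dependent discounts.

**Limitations and future work** Our comparisons between discounts hold $B$, $\eta$ and $m$ fixed. If these vary with the discount, Theorems 1 and 2 still apply to each discount, but the minimizer may move. The finite-sample terms of Theorem 2 are not claimed to be tight, and its lower bound takes $R_{\max}=B$. The lower bounds use the worst initial state and exclude learning during deployment. The tournament enumerates pairs of candidates and maximizes over states and actions. Making it efficient for large classes, and allowing an unknown $P_s$, are open.

# Supplementary Materials

We repeatedly use a consequence of Jensen's inequality. If $\mathbb Ee^{\lambda'X_i}\le1$ for $i=1,\dots,m$ and some $\lambda'>0$, then
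$$\mathbb E\max_iX_i\le(\log m)/\lambda'.\tag{4}$$

## 8 Proof of Lemmas 1 and 2

**Lemma 1.** Let $M(z)=\min_xQ^\star_\gamma(x,z)$ and $\psi(z)=M(z)-\gamma(z)\mathbb E[M(Z')|z]$. Rewards are nonnegative, so $\psi\ge0$. With $V(s,z)=\max_aq(s,a,z)$, the Bellman equation becomes
$$q(x,z)=R(x,z)-\psi(z)+\gamma(z)\,\mathbb E[V(S',Z')\mid x,z].\tag{5}$$
Let $\mathrm{gap}_t=V(S_t,Z_t)-q(S_t,A_t,Z_t)\ge0$. Solving (5) for $R$ and summing gives, for every policy $\pi$,
$$V^\pi_{\gamma_e}(s,z)=V(s,z)+\mathbb E\sum_{t\ge0}\gamma_e^t\big[\psi(Z_t)-\mathrm{gap}_t+(\gamma_e-\gamma(Z_t))V(S_{t+1},Z_{t+1})\big].$$
The terms in $\psi$ do not depend on the policy. We have $0\le V\le\|q\|_\infty$, and $\mathrm{gap}_t\le\operatorname{osc}(f-q)(Z_t)$ under $\pi_f$. Therefore
$$V^\star_{\gamma_e}(s,z)-V^{\pi_f}_{\gamma_e}(s,z)\le\mathbb E\Big[\sum_{t\ge0}\gamma_e^t\big(\|q\|_\infty(\gamma_e-\gamma(Z_t))+\operatorname{osc}(f-q)(Z_t)\big)\Bigm|Z_0=z\Big].$$
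The right side does not depend on $s$. Average over $z\sim\mu$ and use stationarity. ∎

**Lemma 2.** The first claim follows from $f^-\le f\le f^+$ and $g^-\le g\le g^+$. Let $D(z)=\max_x(f^+-g^-)(x,z)$. For every $s'$, we have $\max_{a'}f^+(s',a',z')-\max_{a'}g^-(s',a',z')\le D(z')$. At $x=x_{fg}(z)$, this gives
$$\delta_{f^+}(x,z,z')-\delta_{g^-}(x,z,z')\ge D(z)-\gamma(z)D(z').$$
Add the same inequality with $f$ and $g$ exchanged. ∎

## 9 Proof of the upper bound in Theorem 1

Let $\epsilon=H\sqrt{b\log(m)/n}$. Since $\mathcal L\le1$, we may assume $\epsilon\le1$. Then $\lambda=\sqrt{\log(m)/(bn)}\le1/(2b)$, so the maps $t\mapsto t\pm\lambda t^2$ are nondecreasing and 2-Lipschitz on $[0,b]$. Fix $f_0\in\mathcal F$ with $\mathbb E_\mu e_{f_0}\le\eta$, and write $\operatorname{score}(f)=\max_g\widehat{\mathbb E}\,Y_{fg}$.

**Step 1: one transition.** Fix $x$, $z$ and a sign $\sigma$. Let $X=\sigma[\delta_{q^\sigma}(x,z,Z')+\psi(z)]$, where $Z'\sim P_z(\cdot|z)$. We claim that
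$$\mathbb E\exp\big(\tfrac\lambda4(X-3\lambda b)\big)\le1.\tag{6}$$
Draw $S'\sim P_s(\cdot|x,z)$. Let $W=V(S',Z')$, $\bar W=\mathbb EW$ and $\Delta=W-\bar W$. By monotonicity, $\max_{a'}q^\sigma(S',a',Z')=W+\sigma\lambda W^2$. Equation (5) then gives
$$X=\mathbb E\big[-\sigma\gamma\Delta+\lambda\big(q(x,z)^2-\gamma W^2\big)\bigm|Z'\big].$$
It also gives $0\le q(x,z)\le1+\gamma\bar W$, so that $q(x,z)^2\le3b+\gamma\bar W^2$. Put $U=-\gamma(\sigma+2\lambda\bar W)\Delta$. Then $\mathbb EU=0$, $|U|\le2b$ and $U^2\le4\gamma\Delta^2$. Expanding $W^2=\bar W^2+2\bar W\Delta+\Delta^2$,
$$X-3\lambda b\le\mathbb E[U-\lambda\gamma\Delta^2\mid Z']\le\mathbb E[U-\lambda U^2/4\mid Z'].$$
Apply Jensen's inequality, and then $e^{t-t^2}\le1+t$ with $t=\lambda U/4\in[-\frac14,\frac14]$. This proves (6).

**Step 2: the good candidate has a low score.** In $Y_{f_0g}$, replace $f_0^\pm$ by $q^\pm$ while keeping the two test points. This changes its value by at most $4e_{f_0}(z)+4e_{f_0}(z')$. Since $\psi$ cancels, the result is the sum of two variables of the form $X$, one for each sign.

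For each $g$, the test points are fixed functions of $z$. We can therefore apply (6) conditionally at each of the $n$ transitions in turn. Using (4) over $g$, once for each sign,
$$\mathbb E\operatorname{score}(f_0)\le2\Big(3\lambda b+\frac{4\log m}{\lambda n}\Big)+8\eta=\frac{14\epsilon}{H}+8\eta.\tag{7}$$

**Step 3: from the sample to $\mu$.** Fix $f$. Let $\Omega=\Omega_{ff_0}\in[0,3b]$ and $\omega_f=\mathbb E_\mu\Omega$. On one trace, define
$$G_f=\frac HL\sum_{t<L}\big[\Omega(Z_t)-\gamma\Omega(Z_{t+1})\big]=\frac1L\sum_{t=1}^L\Omega(Z_t)+\frac HL\big[\Omega(Z_0)-\Omega(Z_L)\big].$$
Let $\kappa=1+2H/L$. Then $\mathbb EG_f=\omega_f$ and $|G_f|\le3b\kappa$. By Minkowski's inequality, $\mathbb EG_f^2\le\kappa^2\,\mathbb E_\mu\Omega^2\le3b\kappa^2\omega_f$. With $\lambda'=1/(6b\kappa^2)$, the bound $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{-\lambda'G_f}\le e^{-\lambda'\omega_f/2}$.

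Let $\bar G_f$ be the average of $G_f$ over the $N$ traces. Since $H\ge2$ and $L\le H^2$, we have $\kappa^2L=L+4H+4H^2/L\le7H^2$. By (4),
$$\mathbb E\max_f\big(\omega_f/2-\bar G_f\big)\le\frac{6b\kappa^2L\log m}{n}\le42\epsilon^2.\tag{8}$$

**Step 4: conclusion.** Lemma 2 and the choice of $\hat f$ give
$$\bar G_{\hat f}\le H\big[\operatorname{score}(\hat f)+\operatorname{score}(f_0)\big]\le2H\operatorname{score}(f_0).$$
With (7) and (8), this yields $\mathbb E\omega_{\hat f}\le140\epsilon+32H\eta$. Finally, $\operatorname{osc}(\hat f-q)\le\Omega_{\hat ff_0}+2e_{f_0}$, so Lemma 1 gives
$$\mathbb E\mathcal L(\pi_{\hat f})\le(\gamma_e-\gamma)b+33H\eta+140\epsilon.\qquad∎$$

## 10 Proof of the upper bound in Theorem 2

Write $\eta_t=\eta(C_t)$ and $E=\mathbb E[\sum_{t<T}\Gamma_t\eta_t+B\Gamma_T]$. The first part of $E$ equals $\mathbb E\sum_{t<T,\,t\le\tau}\eta_t$, which is at most $\mathcal V$ because $\sum_{t<T}\eta_t\le B$. If $T<L$ and $\tau\ge T$, then $\sum_{t\le\tau}\eta_t>B$, so $B\,\mathbb E\Gamma_T\le\mathcal V+B\bar\gamma^L$. Hence
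$$E\le2\mathcal V+B\bar\gamma^L.\tag{9}$$

Let $f_0$ be the good candidate. In the statistic (2) for $(f_0,g)$, replace $f_0$ by $q$ while keeping the test points. The change is at most
$$2\sum_{t<T}(\Gamma_t\eta_t+\Gamma_{t+1}\eta_{t+1}),$$
whose expectation is at most $4E$.

After the replacement, $\psi$ cancels in each summand. By (5), the summands are martingale differences, since $\Gamma_t\mathbf 1\{t<T\}$ is determined by $Z_0,\dots,Z_t$. The summand at time $t$ lies conditionally in an interval of length $2B\bar\gamma^t$. Let $r=\sqrt{\log(m)/(N(1-\bar\gamma))}$. Hoeffding's lemma and (4) give
$$\mathbb E\operatorname{score}(f_0)\le4E+\sqrt2\,Br.$$

Since $\lambda=0$, we have $\Omega_{ff_0}\in[0,2B]$. Lemma 2 telescopes on each trace:
$$\Omega_{ff_0}(Z_0)\le\sum_{t<T}\Gamma_t\,(Y_{ff_0}+Y_{f_0f})(Z_t,Z_{t+1})+2B\Gamma_T.$$
By Hoeffding's lemma and (4), the largest excess of $\mathbb E_\mu\Omega_{ff_0}$ over its average at the $N$ initial inputs has expectation at most $\sqrt2\,Br$. Thus
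$$\mathbb E\,\mathbb E_\mu\Omega_{\hat ff_0}\le2(4E+\sqrt2\,Br)+2E+\sqrt2\,Br\le10E+5Br.$$
Conclude with Lemma 1, the bound $\operatorname{osc}(\hat f-q)\le\Omega_{\hat ff_0}+2e_{f_0}$, the bound $\mathbb E\eta_0\le\mathcal V$, and (9). ∎

## 11 Proof of Lemmas 3 and 4

**Lemma 3.** The action is a randomized function of the data, $Z_t$ and the register. These contain at most $2n+1$ labels, which are distinct with probability at least $3/4$. Condition on distinct labels, on the regimes, on the deployment index $j$, and on all signs other than $\theta_j$.

Each pad is used at most once, so the masked coordinates are uniform and independent of everything else observed. In a logged trace, $\xi_0,\dots,\xi_L$ are tied to the keys $k_{-L-1},\dots,k_{-1}$, which are not observed. In deployment, $\xi_t$ is tied to $k_{t-L-1}$, which has left the register. All observed doors are therefore independent and uniform.

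Only the signals with index $j$ depend on $\theta_j$, and their expected number is at most $2n/d+1$. Each contributes a Kullback-Leibler divergence of $\frac\rho b\log\frac{1+\rho}{1-\rho}\le3\rho^2/b$. The total divergence between $\theta_j=1$ and $\theta_j=-1$ is thus less than $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$, so any guess errs with probability at least $3/8$. Finally, $\frac34\cdot\frac38>\frac14$. ∎

**Lemma 4.** Give idle the value zero. Then ticket$(a,k)$ has value $av(c)\xi(k)/3$ if $\xi(k)\ne0$, and $av(c)\theta_j$ otherwise. Consider a bet placed at time $t$.

- If $k=k_{t-L}$, then $\xi_{t+1}(k)=\theta_j$, and the factor multiplying $av(C_{t+1})$ is $\theta_j/3$.
- Otherwise $\xi_{t+1}(k)$ is $-\theta_j$ or $0$ with equal probability, and that factor has mean $\frac12(-\theta_j/3+\theta_j)=\theta_j/3$.

Both cases give the stated value of $Q^\star_\gamma(\mathrm{idle},a,z)$. Its maximum over $a$ is zero. These values therefore solve the Bellman equation, whose solution is unique.

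For the loss, start in idle with the correct register, as the maximum over $s$ in $\mathcal L$ allows. Under every policy, the modes alternate between idle and ticket. Compared with always playing $\theta_j$, a wrong bet at time $t$ loses $2v(C_{t+1})/3$ at time $t+1$. By Lemma 3,
$$\mathbb E\mathcal L\ge(1-\gamma_e)\sum_{t\text{ even}}\gamma_e^{t+1}\,\frac{\mathbb Ev(C_0)}6=\frac{\gamma_e}{1+\gamma_e}\cdot\frac{\mathbb Ev(C_0)}6\ge\frac{\mathbb Ev(C_0)}{18}.\qquad∎$$

## 12 Proof of the lower bounds in Theorems 1 and 2

For Theorem 1, use a single regime. For Theorem 2, rescale so that $B=1$, and set $b=1$. We prove each term with a separate family, which suffices because the maximum of three numbers is at least their average. In each family, $R$, $P_s$ and $\mathcal F$ do not depend on the secret.

The systems below have $|R|=O(1)$ and $|Q^\star_\gamma|=O(b)$, with candidates within $O(\eta)$ of $Q^\star_\gamma$. Subtracting the minimum over $x$ from each candidate at most doubles its error. Now multiply rewards and candidates by a small universal constant, and add $1/2$ to the rewards. The added constant changes neither $q$ nor $\mathcal L$. The resulting instances satisfy the hypotheses, and their losses shrink only by a universal factor.

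**Bias.** Take $d=1$, $\rho=0$ and $\ell=\lceil b\rceil$. From ticket$(a,k)$, the system passes through $2\ell-1$ modes and then returns to idle. These modes have potentials $\Phi$ equal to $a\xi(k)$ times $1,2,\dots,\ell,\dots,2,1$. Idle and ticket have $\Phi=0$.

Use the shaping reward $\Phi(s)-\gamma(c)\Phi(s')$ (Ng et al., 1999). It is a function of $(s,z)$, and its absolute value is at most $1+(1-\gamma(c))\ell\le3$. For every secret $Q^\star_\gamma=\Phi$, so one candidate is exact. The evaluated return from idle is
$$\sum_{t\ge0}\gamma_e^t\,(\gamma_e-\gamma(C_t))\,\Phi(S_{t+1}).$$
Start with the correct register. Each cycle lasts $2\ell+1$ steps, and its potentials sum to $a\theta_1\ell^2$. By Lemma 3 and stationarity,
$$\mathbb E\mathcal L\ge\frac{1-\gamma_e}{1-\gamma_e^{2\ell+1}}\cdot\frac{\gamma_e^{2\ell}\ell^2}{2}\,\mathbb E[\gamma_e-\gamma(C_0)]\gtrsim b\,\mathbb E[\gamma_e-\gamma(C_0)].$$
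Here the first fraction is at least $1/(2\ell+1)$. Also $\gamma_e^{2\ell}\ge\gamma^{4H}\ge4^{-4}$ in Theorem 1, and $\gamma_e^{2\ell}\ge1/4$ in Theorem 2.

**Sampling error (Theorem 1).** Take $d=\lfloor\log_2m\rfloor$ and $\rho=\frac1{10}\min\{1/H,\sqrt{bd/n}\}$. The reserve has modes $(a,o)$ with $o\in\{-1,0,1\}$, and is entered with $o=0$. Mode $(a,o)$ pays $ao$. With probability $1-\gamma$ it exits to idle. Otherwise it continues, replacing $o$ by the current signal if that signal is nonzero.

After $t$ steps in the reserve, $o$ has mean $\theta_j\rho\,(1-(1-1/b)^t)$. The worth is therefore
$$v=\gamma\rho\sum_{t\ge0}\gamma^{2t}\big(1-(1-1/b)^t\big)=\gamma\rho\,\frac{\gamma^2/b}{(1-\gamma^2)(1-\gamma^2+\gamma^2/b)}.$$
Since $1-\gamma^2\le2/H\le2/b$ and $\gamma\ge1/2$, we get $\rho H/36\le v\le\rho H\le1$. Values in the reserve are at most $1+b+\rho H$ in absolute value.

By Lemma 4 and its proof, $Q^\star_\gamma$ depends on the secret only through $\theta$. Hence a class of $2^d\le m$ candidates realizes it exactly. Lemma 4 gives
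$$\mathbb E\mathcal L\gtrsim\min\big\{1,H\sqrt{b\log(m)/n}\big\}.$$

**Candidate error.** Take $d=1$ and $\rho=0$, and write $\theta=\theta_1$. Fix stakes $p(c)\in[0,1]$ with $p(c)\le\eta(c)$, and probabilities $\alpha(c)$.

A reserve mode $(a,w,p_0)$ holds a guess $w\in\{\pm1\}$ and a stake $p_0$, and pays $p_0(2wy^a-1)$. Under action $w'$, it moves to $(a,w',p(c))$ with probability $\alpha(c)$, and to idle otherwise. The reserve is entered with stake zero.

Let $\beta$ be the last coordinate of $h_t$. The next coin $y^a$ equals $\beta$ if $a=\theta$, and is fresh otherwise. Let $u$ be the solution of $u=\alpha\gamma(p+Ku)$, with products taken pointwise. The Bellman equation in the reserve is solved by
$$Q^\star_\gamma=p_0(2wy^a-1)+\alpha(c)\gamma(c)\big[p(c)\big(2w'\beta\,\mathbf 1\{a=\theta\}-1\big)+a\theta\,(Ku)(c)\big],$$
because its maximum over $w'$ is $p_0(2wy^a-1)+a\theta u(c)$. Provided that $u\le1$, the reserve has worth $v=\gamma Ku\le1$, and $\mathbb Ev\ge\frac12\mathbb Eu$.

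Replacing $w'\beta$ by $1$ removes all dependence on the pads and changes $Q^\star_\gamma$ by at most $4\eta(c)$. Two candidates, one for each $\theta$, therefore suffice. Lemma 4 gives $\mathbb E\mathcal L\gtrsim\mathbb Eu(C_0)$. It remains to choose $p$ and $\alpha$.

For Theorem 1, take $p=\min\{\eta,1/H\}$ and $\alpha=\gamma$. Then $u=\gamma^2p/(1-\gamma^2)$ lies between $\min\{1,H\eta\}/6$ and $1$.

For Theorem 2, take $p=\eta$. Let $u$ be the fixed point of the contraction $u\mapsto\min\{1,\gamma(\eta+Ku)\}$, and choose $\alpha\in[0,1]$ so that $u=\alpha\gamma(\eta+Ku)$. Let $T'$ be the first time at which $u(C_t)=1$, and set $\Gamma_\infty=0$. Unrolling the fixed point and using $\Gamma_{t+1}\ge\Gamma_t/2$,
$$\mathbb Eu(C_0)=\mathbb E\Big[\sum_{t<T'}\Gamma_{t+1}\eta_t+\Gamma_{T'}\Big]\ge\frac12\,\mathbb E\Big[\sum_{t<T',\,t\le\tau}\eta_t+\mathbf 1\{\tau\ge T'\}\Big]\ge\frac{\mathcal V(\gamma)}2.$$
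This completes both lower bounds. ∎

## 13 Proof of Corollary 1 and Theorem 3

**Corollary 1.** If $H<B$, the bias is $(\gamma_e-\gamma)H=1-H/H_e\ge1/2$. If $H\ge B$, the sum in Theorem 1 equals $B/H-B/H_e+H\epsilon_0$. On $H\le H_e$, this expression is minimized at $H^\star$, and $H^\star\ge2B$.

If $H^\star=H_e$, the minimum is $H_e\epsilon_0\le\sqrt{B\epsilon_0}$. Otherwise $H_e\epsilon_0\ge\sqrt{B\epsilon_0}$, and the minimum is $2\sqrt{B\epsilon_0}-B/H_e$. This lies between $\sqrt{B\epsilon_0}$ and $2\sqrt{B\epsilon_0}\le1$. ∎

**Theorem 3.** Along each path, $\Gamma_t$ is the exponential of a linear function of $\log\gamma$. Hence $J$ is convex in $\log\gamma$. For $1/2\le\gamma\le\gamma_e$,
$$\gamma_e-\gamma\le\log(\gamma_e/\gamma)\le2(\gamma_e-\gamma).$$
Since also $\mathcal V\le\sum_t\mathbb E[\Gamma_t\eta_t]$, we have $\Lambda\le J$.

Now fix any $\gamma$, and let $\bar U$ solve $\bar U=\min\{B,\eta+\gamma K\bar U\}$. Unroll the inequality $\bar U\le\eta+\gamma K\bar U$ up to the stopping time $T$ of Section 4, with $L=\infty$, and use $\bar U\le B$ at time $T$. The argument for (9) gives $\mathbb E\bar U\le2\mathcal V(\gamma)$.

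Define $\gamma'=1/2$ where $\bar U=B$, and $\gamma'=\gamma$ elsewhere. In both cases $\eta+\gamma'K(2\bar U)\le2\bar U$, where the first case uses $\eta\le B$. Iterating shows that the second term of $J(\gamma')$ is at most $2\mathbb E\bar U$. The first term is at most
$$2B\,\mathbb E[\gamma_e-\gamma]+B\Pr(\bar U=B)\log2\le2B\,\mathbb E[\gamma_e-\gamma]+\mathbb E\bar U.$$
Therefore $\Lambda(\gamma^\star)\le J(\gamma^\star)\le J(\gamma')\le6\Lambda(\gamma)$.

Next, differentiate the series term by term and split each path at its visits to $c$. By the Markov property,
$$\frac{\partial J}{\partial\log\gamma(c)}=\nu(c)\big[\gamma(c)\operatorname{Age}(c)\operatorname{Err}(c)-B\big].$$
The first-order conditions on the box $[1/2,\gamma_e]$ are exactly (3).

Finally, let $K^\leftarrow$ be the time-reversed kernel. Then
$$\operatorname{Age}=1+K^\leftarrow(\gamma^\star\operatorname{Age}),\qquad\operatorname{Err}=K(\eta+\gamma^\star\operatorname{Err}).$$
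Both kernels act on nonnegative functions. So $\operatorname{Err}(c)$ and $\operatorname{Err}(c')$ agree within a factor $e^{d_1}$, and the two ages agree within a factor $e^{d_2}$. Clipping cannot increase a ratio, and (3) gives the last claim. ∎
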